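# Performative Prediction with Bandit Feedback: Square-Root Regret through Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, deploying a model changes the distribution of the data on which it is evaluated. Chen, Tang, Ho and Liu studied the case where the distribution map is unknown and the risk, though non-convex in the model, is convex in the parameter of the induced distribution. They obtained regret of order $N_{\mathsf{KL}}^{1/6}N^{5/6}$ after $N$ samples, where $N_{\mathsf{KL}}$ is the sample size of an oracle for the KL divergence.

We obtain regret $\widetilde O(\mathrm{poly}(d)\sqrt N)$, which has the optimal exponent of $N$, and we need no oracle. The bound holds under their structural assumptions whenever the log-likelihood is uniformly Lipschitz or the data follow a regular exponential family. For exponential families with an interior optimum, the leading term depends only logarithmically on the model dimension. Given only their oracle, our method squares their bound on the regret per sample. The main tool is a zeroth-order procedure that minimizes a convex function from values with biased relative errors.

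## 1. Introduction

*Performative prediction* (Perdomo et al., 2020) describes learning problems in which a population reacts to the model applied to it. Borrowers adjust to a credit score, and customers adjust to prices. A model $\theta$ induces a distribution $\mathcal D(\theta)$, and its quality is measured by the *performative risk*
$$\mathsf{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].$$

This objective may be non-convex, and the map $\mathcal D(\cdot)$ can be explored only through deployment. Every sample is therefore a person exposed to a possibly poor model. If sample $z_i$ is collected under model $\theta_i$, the total price of learning is the regret
$$\mathcal R_N=\sum_{i=1}^N\ell(z_i;\theta_i)-N\,\mathsf{PR}^*,\qquad \mathsf{PR}^*=\min_\theta\mathsf{PR}(\theta).$$

Chen et al. (2024) proposed to optimize over the parameter $\phi$ of the induced distribution, assuming that the risk is convex in $\phi$. An outer loop selects targets $\phi$, and an inner loop finds a model inducing each target by minimizing a KL divergence. With $d_\Theta$ and $d_\Phi$ the dimensions of $\theta$ and $\phi$, their main theorem gives
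$$\mathcal R_N=\widetilde O\big((d_\Theta+d_\Phi)\,N_{\mathsf{KL}}^{1/6}N^{5/6}\big).\tag{1}$$

Here $N_{\mathsf{KL}}$ samples must estimate a KL divergence to accuracy $\epsilon_{\mathsf{KL}}=(N_{\mathsf{KL}}/N)^{2/3}/(4d_\Theta)$, so $N_{\mathsf{KL}}$ itself grows with $N$. At the parametric rate $N_{\mathsf{KL}}\asymp\epsilon_{\mathsf{KL}}^{-2}$, bound (1) is of order $N^{13/14}$. To our knowledge it is the best previous bound for this model. We show that the right exponent is $1/2$.

### 1.1 Our Contributions

**Optimization from relative errors.** We minimize a convex function of $n$ variables with $\widetilde O(n^3)$ approximate evaluations of its logarithm. The errors may be biased, and the same bound holds when precision $\gamma$ is charged $\gamma^{-2}$. Poor points need only coarse evaluation, so the procedure can be nested inside itself without loss in the exponent of $N$.

**Optimal dependence on the number of samples.** Using this procedure at both levels gives the following result.

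**Theorem 1 (Informal).** *In the model of Chen et al., the following regret bounds are achievable with high probability.*

| Setting | Regret, up to logarithms and regularity constants |
|---|---|
| Uniformly Lipschitz log-likelihood | $d_\Theta^{2}d_\Phi^{3/2}\sqrt N$ |
| Regular exponential family | $d_\Theta^{3/2}d_\Phi^{2}\sqrt N$ |
| The same, with an interior optimum | $d_\Phi^2\sqrt N+\mathrm{poly}(d_\Theta,d_\Phi)$ |
| Only the oracle used in (1) | $(d_\Theta+d_\Phi)^2N_{\mathsf{KL}}^{1/3}N^{2/3}$ |

*In the first two settings, every algorithm has worst-case expected regret $\Omega(d_\Theta\sqrt N)$.*

The number of distinct models we deploy is polylogarithmic in $N$. We do not determine the optimal powers of the dimensions.

### 1.2 Related Work

**Performative Prediction.** The model and the two-level design are due to Chen et al. (2024). Roth et al. (2016) used a similar design for Stackelberg games. Miller et al. (2021) give conditions under which the risk is convex in the model. Jagadeesan et al. (2022) obtain square-root regret for location families, but for general maps their exponent deteriorates with the zooming dimension. Barakat et al. (2026) obtain bandit regret $O(N^{3/4})$ for adversarial hidden-convex losses. They observe only loss values and require a Hessian compatibility condition on the reparameterization, so their setting differs from ours.

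**Zeroth-Order Optimization.** Agarwal et al. (2011) obtained square-root regret for stochastic convex bandits, sampling each point only as accurately as its suboptimality requires. We use the same principle. Our search procedure belongs to the family of Gaussian second-order methods of Lattimore and György (2023), Fokkema et al. (2024) and Bakhtiari et al. (2026). We use the radial extension of Fokkema et al., which builds on Mhammedi (2022), and an affine update of the form used by He and Zhang (2026). These methods assume that unbiased function values are directly available, which fails at both of our levels.

We reduce bias by randomized multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015), as Asi et al. (2021) do in first-order optimization. Our additions are the analysis on a logarithmic scale and the resulting control of regret under nesting.

### 1.3 Key Notations

Norms are Euclidean, and $\mathbb B_r$ is the ball of radius $r$ about the origin. The diameter of $\Theta$ is $D_\Theta$. We write $\mathsf{KL}(\phi\|\phi')$ and $d_{\mathsf{TV}}(\phi,\phi')$ for the divergence and total variation distance between the distributions with these parameters. The notation $\widetilde O$ hides polylogarithmic factors in $N$, the dimensions, the inverse failure probabilities and accuracies, the problem constants, and the diameters and inverse inradii of the domains.

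### 1.4 Structure of the Paper

Section 2 gives the model and two tools. Section 3 explains the approach. Section 4 presents the two levels of the algorithm and the main theorem. Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Problem Formulation

The learner knows convex bodies $\Theta\subset\mathbb R^{d_\Theta}$ and $\Phi\subset\mathbb R^{d_\Phi}$, a ball inside each, and a family of densities $(p_\phi)_{\phi\in\Phi}$. The distribution $\mathcal D(\theta)$ has density $p_{\varphi(\theta)}$ for an unknown map $\varphi:\Theta\to\Phi$.

At step $i$ the learner chooses $\theta_i$, then observes a fresh sample $z_i\sim\mathcal D(\theta_i)$ and its loss $\ell(z_i;\theta_i)\in[0,1]$. The horizon $N$ and the constants in the assumptions of Section 4 are known.

### 2.2 Warmup Setting: Convex Minimization from Relative Errors

Let $X\subset\mathbb R^n$ be a convex body. After translating and scaling, assume $\mathbb B_r\subseteq X\subseteq\mathbb B_1$. Let $F:X\to[1,\infty)$ be convex and $L$-Lipschitz, with $L\ge1$.

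A *query* $(v,\gamma)\in X\times(0,1]$ returns a number within $\gamma$ of $\log F(v)$ and has *weight* $\gamma^{-2}$. The error may be random and may depend arbitrarily on the past, but not on the algorithm's future random draws.

Fix sufficiently large absolute constants $C_1$ and then $C_2$, and set
$$\Lambda=\log\frac{50nL}{r},\qquad s=\frac1{100\Lambda\sqrt n},\qquad J=\lceil\log_2(C_1n\Lambda^2)\rceil,\qquad \eta=\frac1{C_2n^2\Lambda^5}.$$

**Algorithm 1: $\mathsf{Search}(F,\delta)$.** A run starts from $\mu=0$, $\Sigma=I$ and repeats the following round.

1. Draw $\xi\sim\mathcal N(0,I)$. Put $x=\mu+s\Sigma^{1/2}\xi$, $\pi(x)=\min\{t\ge1:x\in tX\}$ and $v=x/\pi(x)$.
2. Query $(v,1)$. After the answer to $(v,2^{-j})$ with $j<J$, toss a fresh coin and continue to $(v,2^{-j-1})$ with probability $1/4$. From the answers $o_0,\dots,o_m$ form
$$h_j=\log\big(\pi(x)e^{o_j}+L(\pi(x)-1)\big),\qquad \hat h=h_0+\sum_{j=1}^m4^j(h_j-h_{j-1}).$$
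3. Put $S=\xi\xi^\top-I$ and $b=\big(s^{-1}+s(n+1-\|\xi\|^2)\big)\xi$. Let $a=\eta\hat h$ if $\eta|\hat h|\|S\|_F\le1/2$, and $a=0$ otherwise. With $M=\Sigma^{1/2}(I+aS)^{-1}$, update
$$\mu\leftarrow\mu-aMb,\qquad\Sigma\leftarrow MM^\top.$$
4. In an orthonormal eigenbasis of $\Sigma$, clip the coordinates of $\mu$ to $[-1,1]$ and cap the eigenvalues of $\Sigma$ at $9$.
5. If $o_0\le4$, output $v$ and stop.

Abandon the run before its total weight would exceed $10(J+1)n\Lambda/\eta$. After $\lceil\log_2(1/\delta)\rceil$ abandoned runs, output FAIL.

**Lemma 1.** *The queries of $\mathsf{Search}$ have total weight $O(n^3\Lambda^7\log(2/\delta))$, and each has $\gamma^{-1}=O(n\Lambda^2)$. Any output point satisfies $F(v)\le e^5$. If $\min F=1$, the output is FAIL with probability at most $\delta$.*

The proof is in Appendix A. Every weight is at least one, so the total weight also bounds the number of queries.

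### 2.3 Useful Fact: Large Values Need Only Coarse Estimates

Suppose an unknown real number $y$, with known upper bound $\bar y$, can be estimated to any requested additive tolerance. Fix a *floor* $\lambda>0$ and a precision $\gamma\in(0,1]$.

The procedure $\mathsf{Zoom}$ visits the scales $\rho\in\{\lambda,2\lambda,4\lambda,\dots\}$ in decreasing order, starting from the smallest one that is at least $\bar y$. At scale $\rho$ it obtains an estimate $\hat y$ with tolerance $\gamma\rho$. If $\hat y\ge2\rho$ or $\rho=\lambda$, it stops and returns $\log\max\{1,\hat y/\lambda\}$.

**Lemma 2.** *$\mathsf{Zoom}$ returns a number within $\gamma$ of $\log\max\{1,y/\lambda\}$. It visits scale $\rho$ only if $y\le6\rho$.*

*Proof.* The function $\log\max\{1,\cdot/\lambda\}$ is $1/\lambda$-Lipschitz everywhere and $1/\rho$-Lipschitz on $[\rho,\infty)$. If $\hat y\ge2\rho$, both $y$ and $\hat y$ lie in that interval. This proves the first claim.

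The second claim is clear at the first scale. At a later scale $\rho$, the preceding estimate was below $4\rho$ and had error at most $2\rho$. ∎

Our estimates will be accurate only with high probability. To apply Lemmas 1 and 2, replace every inaccurate estimate by the exact value. The modified process agrees with the real one until the first inaccuracy, so a union bound over the estimates suffices.

## 3. Optimizing PR at the Scale of the Gap: An Overview of Our Solution

Suppose a target $\phi$ has excess risk $\Delta$. Lemma 1 typically asks for this excess only up to a constant factor. It is then enough to induce a distribution whose KL divergence from the target is of order $\Delta^2$.

That is a second convex problem, with minimum zero, and Lemma 1 again asks only for relative accuracy. A divergence of order $\Delta^2$ can be estimated to relative accuracy from about $\Delta^{-2}$ samples. An additive oracle at the parametric rate would take $\Delta^{-4}$.

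Ignoring dimensions, one outer query therefore takes $\Delta^{-2}$ samples and incurs regret $\Delta^{-1}$. This remains true although the inner search starts afresh each time, because it spends few samples on models far from the target. Reaching accuracy $\epsilon$ takes polylogarithmically many outer queries. The total regret is about $\epsilon^{-1}+N\epsilon$, which is of order $\sqrt N$ at the best $\epsilon$.

## 4. Our Algorithm and its Regret Guarantee

### 4.1 The Outer Algorithm: Bisection on the Optimal Risk

**Assumption 1.** The map $\varphi$ is onto $\Phi$, and $\mathsf{PR}(\theta)=\mathsf{PR}^\dagger(\varphi(\theta))$ for a convex, $L^\dagger$-Lipschitz function $\mathsf{PR}^\dagger$.

This is Assumption 1 of Chen et al., with two conventions of their analysis made explicit. The identity is their equation (3). Surjectivity is what makes the minimum of their inner objective zero.

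The outer algorithm uses a subroutine $\mathsf{LearnModel}(\phi,\beta)$, where $\beta\in(0,1]$.

**Definition 1.** $\mathsf{LearnModel}$ has *cost* $(A,A_0)$, with $A\ge1$, if each call satisfies the following with probability at least $1-p_{\mathsf{LM}}$.

- It returns $\theta$ with $|\mathsf{PR}(\theta)-\mathsf{PR}^\dagger(\phi)|\le\beta$.
- Apart from at most $A_0$ samples, it takes at most $A/\beta^2$ samples, and these satisfy $\sum_i|\mathsf{PR}(\theta_i)-\mathsf{PR}^\dagger(\phi)|\le A/\beta$.

To estimate $\mathsf{PR}^\dagger(\phi)$ with tolerance $t\le2$, deploy $\mathsf{LearnModel}(\phi,t/2)$ and average $\lceil2t^{-2}\log(2/\delta)\rceil$ losses. By Hoeffding's inequality this fails with probability at most $p_{\mathsf{LM}}+\delta$.

**Algorithm 2: $\mathsf{MinimizePR}(\epsilon,\delta)$.** Let $\Phi_0\subseteq\Phi$ be a known convex body containing a minimizer of $\mathsf{PR}^\dagger$; by default $\Phi_0=\Phi$. Start with $l=0$, $w=1$ and any $\bar\phi\in\Phi_0$. While $w>\epsilon$, perform the following phase.

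1. Put $c=l+w/2$ and $\lambda=w/600$.
2. Run $\mathsf{Search}(F,\delta)$ on $\Phi_0$ with $F(\phi)=\max\{1,(\mathsf{PR}^\dagger(\phi)-c)/\lambda\}$. Answer its queries by applying $\mathsf{Zoom}$ to $\mathsf{PR}^\dagger(\phi)-c$, with upper bound $1$ and floor $\lambda$.
3. If a point is returned, replace $\bar\phi$ by it. Otherwise increase $l$ by $w/4$.
4. Replace $w$ by $3w/4$.

Finally, deploy $\mathsf{LearnModel}(\bar\phi,\epsilon)$ for all remaining samples. The algorithm halts as soon as it has taken $N$ samples.

**Theorem 2 (Regret of the outer algorithm).** *Let Assumption 1 hold, let $N^{-1/2}\le\epsilon\le1$, and let $\mathsf{LearnModel}$ have cost $(A,A_0)$. For a suitable $\delta=p/\widetilde O(d_\Phi^3)$,*
$$\mathcal R_N=\widetilde O\Big(d_\Phi^3\Big(A_0+\frac A\epsilon\Big)+N\epsilon\Big)$$
*with probability at least $1-p-\widetilde O(d_\Phi^3)p_{\mathsf{LM}}$. There are $\widetilde O(d_\Phi^3)$ calls to $\mathsf{LearnModel}$, all with $\phi\in\Phi_0$ and $\beta\ge\epsilon/\widetilde O(d_\Phi)$.*

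The proof is in Appendix B.

### 4.2 The Inner Algorithm: Inducing a Target at Low Regret

**Assumption 2** (Chen et al.). For all $\phi,\phi'\in\Phi$ and $\theta,\theta'\in\Theta$:

- (a) The function $\theta\mapsto\mathsf{KL}(\phi\|\varphi(\theta))$ is convex.
- (b) $|\log p_{\varphi(\theta)}(z)-\log p_{\varphi(\theta')}(z)|\le K(z)\|\theta-\theta'\|$ for all $z$, where $\mathbb E_{z\sim p_\phi}K(z)\le L_{\mathsf{KL}}$.
- (c) $\|\phi-\phi'\|\le L_{\mathsf{TV}}\,d_{\mathsf{TV}}(\phi,\phi')$.

Their proof bounds $K(z)$ by a constant. We state (b) in expectation so that Gaussians are also covered. Integrating (b) shows that the function in (a) is $L_{\mathsf{KL}}$-Lipschitz.

Write $k_\phi(\theta)=\sqrt{\mathsf{KL}(\phi\|\varphi(\theta))}$ and $G=\max\{1,L^\dagger L_{\mathsf{TV}}\}$. Assumption 1, part (c) and Pinsker's inequality give
$$|\mathsf{PR}(\theta)-\mathsf{PR}^\dagger(\phi)|\le\min\{1,G\,k_\phi(\theta)\}.\tag{2}$$

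**Example 1.** Let $\Theta=\Phi=[1/4,3/4]^d$, let $p_\phi$ be the product Bernoulli distribution with mean $\phi$, and let $\ell(z;\theta)=z_1$. The divergence is uniformly strongly convex in its second argument. Hence both assumptions hold for every diffeomorphism $\varphi$ of the cube that is sufficiently $C^2$-close to the identity. This class of maps is infinite-dimensional, and $\mathsf{PR}=\varphi_1$ need not be convex.

**Estimating the objective.** We estimate the square root of the divergence.

**Definition 2.** The family has *estimation constant* $V\ge1$ if the following holds for all $t,\delta\in(0,1]$. Given $\phi\in\Phi$ and $\lceil Vt^{-2}\log(e/(t\delta))\rceil$ samples from any unknown $p_{\phi'}$, one can estimate $\sqrt{\mathsf{KL}(\phi\|\phi')}$ within $t$ with probability at least $1-\delta$.

We call $(p_\phi)$ a *regular exponential family* if
$$p_\phi(z)=p^\circ(z)\exp\big(H(\phi)+\langle\nabla H(\phi),T(z)-\phi\rangle\big),\qquad\mathbb E_\phi T=\phi,$$
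where $H$ is $C^2$ and, for some $\kappa\ge1$ and all $\phi\in\Phi$ and $a\in\mathbb R^{d_\Phi}$,
$$\kappa^{-1}I\preceq\nabla^2H(\phi)\preceq\kappa I,\qquad \mathbb E_\phi e^{\langle a,T-\phi\rangle}\le e^{\kappa\|a\|^2/2}.$$
We treat $\kappa$ as a constant. Gaussian location families and the family in Example 1 are regular.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

- *(i) Suppose $K(z)\le K$ for all $z$. Let $\Gamma\le e^{KD_\Theta}$ bound all likelihood ratios $p_\phi/p_{\phi'}$. Then one can take $V=O(\Gamma d_\Theta\log(2+\Gamma KD_\Theta))$.*
- *(ii) For a regular exponential family one can take $V=O(d_\Phi)$.*

For comparison, the *additive oracle* of Chen et al. uses $N_{\mathsf{KL}}$ samples and estimates $\mathsf{KL}(\phi\|\phi')$ within $\epsilon_{\mathsf{KL}}$, with probability at least $1-p_{\mathsf{KL}}$.

**Algorithm 3: $\mathsf{Induce}(\phi,\lambda)$, for $\lambda\in(0,1]$.** Run $\mathsf{Search}$ on $\Theta$ with
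$$F(\theta)=\max\{1,k_\phi(\theta)^2/\lambda^2\}.$$
To answer $(\theta,\gamma)$, deploy $\theta$ and apply $\mathsf{Zoom}$ to $k_\phi(\theta)$, with upper bound $\sqrt{L_{\mathsf{KL}}D_\Theta}$, floor $\lambda$ and precision $\gamma/2$. The answer is twice the result.

**Theorem 3 (Cost of the inner algorithm).** *Under Assumptions 1 and 2, for any $p_{\mathsf{LM}}>0$, $\mathsf{LearnModel}$ can be implemented with the following costs.*

- *(a) With estimation constant $V$, the cost is $(\widetilde O(G^2Vd_\Theta^3),\,0)$. Each call deploys $\widetilde O(d_\Theta^3)$ models.*
- *(b) For a regular exponential family and targets with $\phi+\mathbb B_\nu\subseteq\Phi$, where $0<\nu\le1$, the cost is $(\widetilde O(G^2d_\Phi),\,\widetilde O(d_\Theta^3d_\Phi^6/\nu^2))$.*
- *(c) With only the additive oracle, the cost is $(1,\,\widetilde O(d_\Theta^3N_{\mathsf{KL}}))$ for $\beta$ above a threshold $\widetilde O(Gd_\Theta\sqrt{\epsilon_{\mathsf{KL}}})$. The failure probability increases by $\widetilde O(d_\Theta^3)p_{\mathsf{KL}}$.*

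Parts (a) and (c) use $\mathsf{Induce}(\phi,\beta/(13G))$. Part (b) uses $\mathsf{Induce}$ only to surround the target with $d_\Phi+1$ models. Assumption 2(a) forces the distribution map to be nearly affine between them, and a fixed-point iteration then reaches the target. Proposition 1 and Theorem 3 are proved in Appendix C.

### 4.3 Putting the Two Levels Together

**Theorem 4 (Regret in $N$).** *Let Assumptions 1 and 2 hold, and let $p\in(0,1)$.*

*(a) Suppose the family has estimation constant $V$, as in either case of Proposition 1. Then $\mathsf{MinimizePR}$ deploys $\widetilde O(d_\Theta^3d_\Phi^3)$ models and, with probability at least $1-p$,*
$$\mathcal R_N=\widetilde O\big(G\,(d_\Theta d_\Phi)^{3/2}\sqrt{VN}\big).$$

*(b) Suppose the family is a regular exponential family and $\Phi_0+\mathbb B_\nu\subseteq\Phi$ for some $\nu\in(0,1]$. Then, with probability at least $1-p$,*
$$\mathcal R_N=\widetilde O\big(G\,d_\Phi^2\sqrt N+d_\Theta^3d_\Phi^9/\nu^2\big).$$

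*(c) With only the additive oracle, with probability at least $1-p-\widetilde O(d_\Theta^3d_\Phi^3)p_{\mathsf{KL}}$,*
$$\mathcal R_N=\widetilde O\big(d_\Theta^3d_\Phi^3N_{\mathsf{KL}}+Gd_\Theta d_\Phi\sqrt{\epsilon_{\mathsf{KL}}}\,N+d_\Phi^{3/2}\sqrt N\big).$$

*Proof.* Apply Theorem 2 with $p/2$ in place of $p$, with a sufficiently small $p_{\mathsf{LM}}=p/\widetilde O(d_\Phi^3)$, and with the costs from Theorem 3. All requested accuracies are at least $N^{-1/2}/\widetilde O(d_\Phi)$, so the logarithms in these costs are bounded independently of $\epsilon$.

For (a) and (b), take $\epsilon=\sqrt{d_\Phi^3A/N}$. The regret is then $\widetilde O(d_\Phi^3A_0+\sqrt{d_\Phi^3AN})$.

For (c), take $\epsilon=\sqrt{d_\Phi^3/N}+\widetilde O(Gd_\Theta d_\Phi\sqrt{\epsilon_{\mathsf{KL}}})$. Choose the second term large enough that every requested $\beta$ exceeds the threshold in Theorem 3(c).

If any of these choices gives $\epsilon>1$, the claimed bound follows from $\mathcal R_N\le N$. ∎

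**Comparison under identical hypotheses.** Let $x=(d_\Theta+d_\Phi)(N_{\mathsf{KL}}/N)^{1/6}$, so that (1) reads $\mathcal R_N/N=\widetilde O(x)$ with $G$ treated as a constant. Use the oracle exactly as Chen et al. do, with $\epsilon_{\mathsf{KL}}=(N_{\mathsf{KL}}/N)^{2/3}/(4d_\Theta)$ and $p_{\mathsf{KL}}=pN_{\mathsf{KL}}/(3N)$.

The three terms in (c) are then at most $Nx^6$, $GNx^2$ and $Nx^3$, and the extra failure probability is $\widetilde O(px^6)$. Hence, with probability at least $1-2p$,
$$\mathcal R_N/N=\widetilde O(Gx^2).$$
This conclusion is trivial when $1/x$ is at most polylogarithmic. So, up to logarithms, our bound improves on (1) throughout the range where (1) is nontrivial, whatever the dimensions.

The following adapts the standard lower bound for linear bandits (Dani et al., 2008; Lattimore and Szepesvári, 2020, Chapter 24).

**Proposition 2 (Lower bound).** *Let $d_\Theta\ge2$ and $N\ge d_\Theta^2$. There is a class of Bernoulli instances satisfying Assumptions 1 and 2, with $\Phi=[1/4,3/4]$ and $L^\dagger=L_{\mathsf{TV}}=K=1$, on which every algorithm has worst-case expected regret at least $(d_\Theta-1)\sqrt N/16$.*

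The proof is in Appendix D. These instances fall under both cases of Proposition 1, so the exponent of $N$ in Theorem 4(a) is optimal. They also show that Theorem 4(b) fails without its interior condition.

## 5. Practical Considerations and Future Work

A round of $\mathsf{Search}$ needs one gauge evaluation and standard matrix operations. For exponential families, the estimator is a projected sample mean. The estimator in Proposition 1(i) searches an exponentially large net, and $\Gamma$ can be exponential in $KD_\Theta$. We have not optimized constants or logarithms, and we make no claim about performance at small sample sizes.

Two questions remain open. The first is to close the polynomial gap in dimension between Theorem 4(a) and Proposition 2. The second is to treat models that induce the same distribution but have different risks, which Assumption 1 excludes.

## Appendix A. Omitted Proof for Section 2

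We prove Lemma 1. The bounds on weight and precision hold by construction. An output point has $\log F(v)\le o_0+1\le5$. It remains to show that, if $F(y^*)=1$ for some $y^*\in X$, each run outputs a point with conditional probability at least $1/2$.

**Step 1: Extension to $\mathbb R^n$.** Define
$$\bar F(x)=\pi(x)F(x/\pi(x))+L(\pi(x)-1),\qquad h=\log\bar F.$$
On $X$, the function $F$ is the supremum of affine minorants $c+\langle g,\cdot\rangle$ that touch it and have $\|g\|\le L$. These satisfy $1-L\le c\le F(0)\le1+L$. Therefore
$$\bar F(x)+L=\sup_{(c,g)}\big[(c+L)\pi(x)+\langle g,x\rangle\big].$$

Since $\pi$ is convex and $1/r$-Lipschitz, $\bar F$ is convex and $\bar L$-Lipschitz for $\bar L=5L/r$. Note that $e^\Lambda=10n\bar L$. Also $h(x)\ge\log F(x/\pi(x))\ge0$, so $h$ is $\bar L$-Lipschitz. Both terms defining $\bar F$ are nonnegative, which gives $|h_j-h(x)|\le2^{-j}$.

**Step 2: Bias and variance.** Condition on the past and on $\xi$. Put $I_j=\mathbf 1\{m\ge j\}$ and $e_j=h_j-h(x)$, with $e_j=0$ for $j>m$. Then
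$$\hat h-h(x)=\sum_{j=0}^{J-1}(4^jI_j-4^{j+1}I_{j+1})e_j+4^JI_Je_J.$$

Each coin is tossed after the preceding error is fixed, so the terms in the sum are martingale differences. Since $\mathbb EI_j=4^{-j}$, each has second moment at most $3$. The last term has absolute first moment at most $2^{-J}$ and second moment at most $1$. Thus
$$\big|\mathbb E[\hat h\mid\xi]-h(x)\big|\le2^{-J},\qquad\mathbb E[(\hat h-h(x))^2\mid\xi]\le6J+2.\tag{3}$$

**Step 3: A potential.** Let $\alpha=1/(\bar L\sqrt n)$ and
$$\Psi=\|\Sigma^{-1/2}(y^*-\mu)\|^2+\alpha^2\operatorname{tr}\Sigma^{-1}+\log\det(\Sigma/\alpha^2).$$
Initially $\Psi\le2+n\log(n\bar L^2)\le2n\Lambda$. Applying $t-\log t\ge t/2$ to the eigenvalues of $\alpha^2\Sigma^{-1}$ gives
$$\Psi\ge\|\Sigma^{-1/2}(y^*-\mu)\|^2+\tfrac12\alpha^2\operatorname{tr}\Sigma^{-1}\ge0.\tag{4}$$

In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$,
$$\Psi=\sum_i\Big[\frac{(y_i^*-\mu_i)^2+\alpha^2}{\sigma_i}+\log\frac{\sigma_i}{\alpha^2}\Big].$$
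Clipping $\mu$ increases no numerator and leaves each at most $5$. Each summand is then increasing for $\sigma_i\ge5$. Hence line 4 of the algorithm does not increase $\Psi$. It also ensures that every round starts with $\|\mu\|\le\sqrt n$ and $\Sigma\preceq9I$.

In Steps 4 and 5, fix a round that starts with $\Psi\le25n\Lambda$ and condition on the past. Let $q$ be the probability that this round outputs a point.

Let $y=y^*+\alpha\zeta$, where $\zeta$ is any vector with coordinates $\pm1$ in an eigenbasis of the current $\Sigma$. Put $u=\Sigma^{-1/2}(y-\mu)$. The choice of $\alpha$ and (4) give
$$\bar F(y)\le2,\qquad\|y\|\le2,\qquad\|u\|^2\le4\Psi\le100n\Lambda.$$

**Step 4: The first-order term.** Define
$$Q=u^\top Su-\operatorname{tr}S+\langle b,u\rangle,\qquad w=1+s\langle u,\xi\rangle,\qquad U(\xi)=w\,(u/s-\xi).$$
We have $\operatorname{div}U=\|u\|^2-s\langle u,\xi\rangle-nw$. Expanding shows that
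$$Q=\langle\xi,U\rangle-\operatorname{div}U,\qquad s\Sigma^{1/2}U=w\,(y-x).$$
Gaussian integration by parts, which is valid because $h$ is Lipschitz, yields
$$\mathbb E[h(x)Q]=\mathbb E[w\psi],\qquad\text{where }\psi=\langle\nabla h(x),y-x\rangle.$$

By convexity of $\bar F$, almost surely
$$\psi\le\frac{\bar F(y)-\bar F(x)}{\bar F(x)}\le\chi:=2e^{-h(x)}-1\in[-1,1].$$
With $w_-=\max\{-w,0\}$, it follows that
$$w\psi=w\chi-w(\chi-\psi)\le\chi+|w-1|+w_-(1+|\psi|).$$

We bound the three expectations.

- If the round gives no output, then $h(x)\ge\log F(v)>3$. So $\mathbb E\chi\le2q+2e^{-3}-1\le2q-0.9$.
- The variable $w-1$ is a centered Gaussian with standard deviation $s\|u\|\le1/(10\sqrt\Lambda)$. So $\mathbb E|w-1|\le0.1$ and $\mathbb Ew_-^2\le e^{-50\Lambda}$.
- Since $|\psi|\le\bar L\|y-x\|$, the $L^2$ norm of $1+|\psi|$ is at most $1+6\bar L\sqrt n\le e^\Lambda$. By Cauchy–Schwarz, the last term has mean at most $e^{-24\Lambda}\le0.01$.

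Therefore
$$\mathbb E[h(x)Q]\le2q-0.79.\tag{5}$$

**Step 5: Drift of the potential.** Averaged over uniform signs $\zeta$, the point $y$ has mean $y^*$ and covariance $\alpha^2I$. So, both before and after the update, the first two terms of $\Psi$ equal the average of $(y-\mu)^\top\Sigma^{-1}(y-\mu)$.

Line 3 changes this quadratic form from $\|u\|^2$ to $\|u+a(Su+b)\|^2$. It changes $\log\det\Sigma$ by $-2\log\det(I+aS)$. Using $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, the new potential $\Psi'$ satisfies
$$\Psi'-\Psi\le\operatorname{avg}_\zeta\big[2aQ+a^2\|Su+b\|^2+2a^2\|S\|_F^2\big].\tag{6}$$

Recall that $\|u\|=O(\sqrt{n\Lambda})$ and $s^{-1}=100\Lambda\sqrt n$. Gaussian moment bounds show that each of $|Q|$, $\|Su+b\|$ and $\|S\|_F$ has $L^4$ norm $O(n\Lambda^{3/2})$. For large $C_1$ we therefore have $2^{-J}\mathbb E|Q|\le0.04$. Together with (3) and (5), this gives
$$\mathbb E[\hat hQ]\le2q-0.75.$$

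Next, $0\le h(x)\le\log(1+\bar L\|x-y^*\|)\le\Lambda+s\|\xi\|$, and $J=O(\Lambda)$. By (3), $\mathbb E[\hat h^2\mid\xi]$ has $L^2$ norm $O(\Lambda^2)$. Hölder's inequality now gives
$$\mathbb E\big[\hat h^2\big(|Q|\|S\|_F+\|Su+b\|^2+\|S\|_F^2\big)\big]=O(n^2\Lambda^5).$$

Finally, $|a|\le\eta|\hat h|$ and $|a-\eta\hat h|\le2\eta^2\hat h^2\|S\|_F$. Substituting into (6) and taking $C_2$ large,
$$\mathbb E[\Psi'-\Psi]\le2\eta(2q-0.75)+O(\eta^2n^2\Lambda^5)\le4\eta q-\eta.\tag{7}$$

**Step 6: Stopping.** Ignore the weight cap for the moment. Let $\Psi_t$ be the potential after round $t$. Let $\tau$ be the first round that outputs a point or ends with $\Psi_t>25n\Lambda$.

At most one round outputs a point, so the expected sum of the probabilities $q$ through round $\tau$ is at most $1$. Summing (7) gives, for every $T$,
$$\mathbb E\Psi_{\tau\wedge T}+\eta\,\mathbb E[\tau\wedge T]\le2n\Lambda+4\eta\le3n\Lambda.$$
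Since $\Psi\ge0$, it follows that $\mathbb E\tau\le3n\Lambda/\eta$ and $\Pr(\Psi_\tau>25n\Lambda)\le0.12$.

Each round has conditional expected weight $\sum_{j=0}^J4^{-j}4^j=J+1$. By Markov's inequality, the weight through round $\tau$ exceeds the cap with probability at most $0.3$. The capped run therefore outputs a point with probability at least $0.58$. ∎

## Appendix B. Omitted Proof for Section 4.1

We prove Theorem 2. Call $\sum_i(\mathsf{PR}(\theta_i)-\mathsf{PR}^*)$ the *pseudo-regret*. Its terms are nonnegative, so for an upper bound we may let all phases and the final call finish even after $N$ samples.

There are $O(\log N)$ phases. By Lemma 1, each has total query weight $\widetilde O(d_\Phi^3)$, and all its queries have $\gamma\ge1/\widetilde O(d_\Phi)$. Each query visits $O(\log N)$ scales, all lying in $[\epsilon/600,2]$. This proves the claims about the calls to $\mathsf{LearnModel}$.

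By a union bound, outside an event of probability $\widetilde O(d_\Phi^3)(\delta+p_{\mathsf{LM}})$ the following hold:

- every call satisfies Definition 1;
- every estimate is accurate;
- $\mathsf{Search}$ outputs FAIL only when $\min F>1$.

Assume these from now on.

**The bracket.** We claim that every phase preserves
$$l\le\mathsf{PR}^*\le\mathsf{PR}^\dagger(\bar\phi)\le l+w,$$
which holds initially. If $\mathsf{Search}$ returns a point, its risk is at most $c+e^5w/600\le l+3w/4$. If it outputs FAIL, then $\mathsf{PR}^*>c>l+w/4$, and the update leaves the upper end $l+w$ unchanged. This proves the claim.

**One estimate.** Suppose a query $(\phi,\gamma)$ visits scale $\rho\ge w/600$. By Lemma 2 and the bracket,
$$\Delta:=\mathsf{PR}^\dagger(\phi)-\mathsf{PR}^*\le6\rho+w/2\le306\rho.$$
The requested tolerance is $t=\gamma\rho$. Each sample contributes at most $\min\{1,|\mathsf{PR}(\theta_i)-\mathsf{PR}^\dagger(\phi)|+\Delta\}$. So the call to $\mathsf{LearnModel}$ and the subsequent averaging have pseudo-regret at most
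$$A_0+\widetilde O\Big(\frac At+\frac{A\Delta}{t^2}\Big)=A_0+\widetilde O\Big(\frac A{\gamma^2\rho}\Big)\le\gamma^{-2}\,\widetilde O\Big(A_0+\frac A\epsilon\Big).$$

**The total.** Summing over scales, queries and phases gives $\widetilde O(d_\Phi^3(A_0+A/\epsilon))$.

At the end $\mathsf{PR}^\dagger(\bar\phi)-\mathsf{PR}^*\le\epsilon$. The final call therefore contributes at most $A_0+2A/\epsilon$, and deploying its output contributes at most $2N\epsilon$.

By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the regret exceeds the pseudo-regret by at most $\sqrt{2N\log(1/\delta)}=\widetilde O(N\epsilon)$. ∎

## Appendix C. Omitted Proofs for Section 4.2

### C.1 Proof of Proposition 1

**(i)** Let $g(x)=\operatorname{sign}(x-1)\sqrt{x^2-1-2\log x}$. For any density $q$ in the family,
$$\mathsf{KL}(p_\phi\|q)=\int p_\phi\,g\big(\sqrt{q/p_\phi}\big)^2.$$
Since $\log x\le x-1$, we have $|g(x)|\ge|x-1|$. Hence, for $x\ge\Gamma^{-1/2}$ with $x\neq1$,
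$$|g'(x)|=\frac{|x-1/x|}{|g(x)|}\le1+\frac1x\le2\sqrt\Gamma.$$
Write $d_H(q,q')=\|\sqrt q-\sqrt{q'}\|_{L^2}$. The triangle inequality in $L^2(p_\phi)$ gives
$$\Big|\sqrt{\mathsf{KL}(p_\phi\|q)}-\sqrt{\mathsf{KL}(p_\phi\|q')}\Big|\le2\sqrt\Gamma\,d_H(q,q').\tag{8}$$

We now use the classical argument for maximum likelihood on a net. Let $\iota=t^2/(8\Gamma)$. Take a maximal $\iota$-separated subset $\mathcal M$ of the family in the metric $\|\log q-\log q'\|_\infty$. This requires no knowledge of $\varphi$. Preimages of its elements are $\iota/K$-separated in $\Theta$, so
$$|\mathcal M|\le(1+2KD_\Theta/\iota)^{d_\Theta}.$$

Given $m$ samples from $q$, let $\hat q$ maximize the likelihood over $\mathcal M$. Some element of $\mathcal M$ is within $\iota$ of $q$, so $\prod_i\hat q(z_i)/q(z_i)\ge e^{-m\iota}$. For a fixed $q'$ with $d_H(q,q')^2>2\iota$, Markov's inequality gives
$$\Pr\Big(\prod_i\sqrt{q'(z_i)/q(z_i)}\ge e^{-m\iota/2}\Big)\le e^{m\iota/2}\big(1-\tfrac12d_H(q,q')^2\big)^m\le e^{-m\iota/2}.$$

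Thus $m\ge(2/\iota)\log(|\mathcal M|/\delta)$ ensures $d_H(q,\hat q)^2\le2\iota$ with probability at least $1-\delta$. By (8), the estimate $\sqrt{\mathsf{KL}(p_\phi\|\hat q)}$ then has error at most $t$.

**(ii)** Put $\omega=\nabla H$, which is $\kappa$-bi-Lipschitz on $\Phi$. We have
$$\mathsf{KL}(\phi\|\phi')=H(\phi)-H(\phi')-\langle\omega(\phi'),\phi-\phi'\rangle\in\Big[\frac{\|\phi-\phi'\|^2}{2\kappa},\ \frac{\kappa\|\phi-\phi'\|^2}{2}\Big].\tag{9}$$
Its gradient in $\phi'$ is $\nabla^2H(\phi')(\phi'-\phi)$. Therefore $\sqrt{\mathsf{KL}(\phi\|\cdot)}$ is $\kappa^{3/2}$-Lipschitz.

Let $\hat\phi$ be the projection onto $\Phi$ of the mean of $T$ over $m$ samples from $p_{\phi'}$. The sub-Gaussian bound, applied to a $1/2$-net of the unit sphere, gives
$$\|\hat\phi-\phi'\|=O\Big(\sqrt{(d_\Phi+\log(1/\delta))/m}\Big)\tag{10}$$
with probability at least $1-\delta$. The estimate $\sqrt{\mathsf{KL}(\phi\|\hat\phi)}$ proves the claim. ∎

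### C.2 Proof of Theorem 3(a) and (c)

The function $F$ in $\mathsf{Induce}$ is convex and $L_{\mathsf{KL}}/\lambda^2$-Lipschitz. Surjectivity of $\varphi$ gives $\min F=1$ and $k_\phi\le\sqrt{L_{\mathsf{KL}}D_\Theta}$. Since $\log F=2\log\max\{1,k_\phi/\lambda\}$, Lemma 2 shows that the queries are answered correctly whenever the estimates are accurate.

There are $\widetilde O(d_\Theta^3)$ queries and estimates. Divide the failure probability $p_{\mathsf{LM}}$ among the estimates and $\mathsf{Search}$. By Lemma 1, the output then satisfies $k_\phi(\theta)\le e^{5/2}\lambda\le13\lambda$. For $\lambda=\beta/(13G)$, inequality (2) gives the accuracy required by Definition 1.

**(a)** At scale $\rho\ge\lambda$, a query of precision $\gamma$ takes $\widetilde O(V\gamma^{-2}\min\{1,\rho\}^{-2})$ samples. By Lemma 2 and (2), each of them has
$$|\mathsf{PR}(\theta_i)-\mathsf{PR}^\dagger(\phi)|\le6G\min\{1,\rho\}.$$
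Sum over scales and queries, using $\sum\gamma^{-2}=\widetilde O(d_\Theta^3)$. Then $\mathsf{Induce}(\phi,\lambda)$ takes
$$\widetilde O(Vd_\Theta^3/\lambda^2)\ \text{samples},\qquad\text{with}\quad\sum_i|\mathsf{PR}(\theta_i)-\mathsf{PR}^\dagger(\phi)|=\widetilde O(GVd_\Theta^3/\lambda).\tag{11}$$
Substituting $\lambda=\beta/(13G)$ proves (a).

**(c)** The square root of the positive part of the oracle's answer is within $\sqrt{\epsilon_{\mathsf{KL}}}$ of $k_\phi(\theta)$. By Lemma 1, all requested tolerances are at least $\lambda/\widetilde O(d_\Theta)$. Above the stated threshold, one oracle call therefore suffices for each estimate. We count all $\widetilde O(d_\Theta^3N_{\mathsf{KL}})$ samples in $A_0$ and take a union bound over the calls. ∎

### C.3 Proof of Theorem 3(b)

Write $d=d_\Phi$ and $b=c\nu/d^2$, where $c>0$ is a small constant depending only on $\kappa$. Let $P\subset\mathbb R^d$ be a regular simplex centered at $0$ with inradius $2b$. Its vertices $v_0,\dots,v_d$ have norm $2db$.

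**Surrounding the target.** Minimize $H-\langle\omega(\phi)+v_i,\cdot\rangle$ over $\phi+\mathbb B_\nu$. By strong convexity, the minimizer $\phi_i$ is within $2\kappa\|v_i\|<\nu$ of $\phi$. It is therefore interior, and $\omega(\phi_i)=\omega(\phi)+v_i$.

Call $\mathsf{Induce}(\phi_i,\lambda)$ with $\lambda$ a small constant multiple of $b$. By (9), it returns $\theta_i$ with
$$\|\omega(\varphi(\theta_i))-\omega(\phi)-v_i\|\le b/32.$$
By (11) and $V=O(d)$, these $d+1$ calls take $A_0=\widetilde O(d_\Theta^3d^6/\nu^2)$ samples in total.

**The map is nearly affine.** Let $\theta(\cdot):P\to\Theta$ be the affine map with $\theta(v_i)=\theta_i$. Define
$$e(v)=\omega(\varphi(\theta(v)))-\omega(\phi)-v,\qquad g(v)=\nu^{-1}\mathsf{KL}(\phi\|\varphi(\theta(v))).$$
Fix $a$ with $\|a\|\le1$, so that $\phi-\nu a\in\Phi$. By (9), the function $g+\langle a,e\rangle$ differs by an affine function of $v$ from
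$$\nu^{-1}\mathsf{KL}(\phi-\nu a\,\|\,\varphi(\theta(v))).$$
Assumption 2(a) therefore makes $g+\langle a,e\rangle$ convex on $P$.

At the vertices, $\|e\|\le b/32$ and $g=O(d^2b^2/\nu)\le b/32$ for small $c$. By convexity, $g+\langle a,e\rangle\le b/16$ on all of $P$. Since $g\ge0$ and $a$ is arbitrary, we obtain on $P$
$$\|e\|\le b/16,\qquad|g+\langle a,e\rangle|\le b/16.$$

A convex function with oscillation at most $b/8$ on $\mathbb B_{2b}$ is $1/8$-Lipschitz on $\mathbb B_b$. Applying this to $g+\langle a,e\rangle$ and to $g$ shows that $e$ is $1/4$-Lipschitz on $\mathbb B_b$. Thus $-e$ is a contraction of $\mathbb B_b$. Let $v^*$ be its fixed point.

**Iteration.** Put $r_j=2^{-j}b$ and $v^{(0)}=0$. At step $j$, deploy $\theta(v^{(j)})$ and estimate
$$\omega(\varphi(\theta(v^{(j)})))-\omega(\phi)=v^{(j)}+e(v^{(j)})$$
within $r_j/4$. By (10), this takes $\widetilde O(d/r_j^2)$ samples. Subtract the estimate from $v^{(j)}$ to obtain $v^{(j+1)}$, and abort if the result leaves $\mathbb B_b$.

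When the estimates are accurate, $\|v^{(j+1)}+e(v^{(j)})\|\le r_j/4$, so the iterates remain in $\mathbb B_b$. Moreover,
$$\|v^{(j+1)}-v^*\|\le\tfrac14\|v^{(j)}-v^*\|+\tfrac14r_j.$$
By induction $\|v^{(j)}-v^*\|\le r_j$, and hence $\|v^{(j)}+e(v^{(j)})\|\le\frac54r_j$. By (9) and (2), there is a constant $C\ge1$, depending only on $\kappa$, such that
$$|\mathsf{PR}(\theta(v^{(j)}))-\mathsf{PR}^\dagger(\phi)|\le CGr_j.$$

Return $\theta(v^{(j)})$ at the first $j$ with $CGr_j\le\beta$. Every earlier step has $r_j>\beta/(CG)$. These steps together take $\widetilde O(G^2d/\beta^2)$ samples, with total deviation $\widetilde O(G^2d/\beta)$. A union bound over the $d+1$ calls and the logarithmically many estimates completes the proof. ∎

## Appendix D. Omitted Proof for Section 4.3

We prove Proposition 2. Put $d=d_\Theta-1$ and $\Delta=1/(8\sqrt N)$, so that $d\Delta\le1/8$. Let $\Theta=[-1,1]^{d+1}$, with coordinates indexed by $0,\dots,d$. Let $p_\phi$ be Bernoulli with mean $\phi$, and let $\ell(z;\theta)=z$. For $\sigma\in\{\pm1\}^d$, define
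$$\varphi_\sigma(\theta)=\tfrac12+\big(\tfrac14-d\Delta\big)\theta_0+\Delta\sum_{j=1}^d\sigma_j\theta_j.$$

This affine map is onto $[1/4,3/4]$, and $\mathsf{PR}^\dagger(\phi)=\phi$. The divergence is convex in its second argument, and $d_{\mathsf{TV}}(\phi,\phi')=|\phi-\phi'|$. Also $|\partial_\phi\log p_\phi|\le4$ and $\|\nabla\varphi_\sigma\|\le1/4$. So the assumptions hold with the stated constants. The excess risk satisfies
$$\mathsf{PR}(\theta)-\mathsf{PR}^*\ge\Delta\sum_{j=1}^d(1+\sigma_j\theta_j).$$

Let $\sigma^+$ and $\sigma^-$ differ only in coordinate $j$, where they equal $+1$ and $-1$. At any model their means differ by at most $2\Delta$, so the divergence per sample is at most $64\Delta^2/3$. By the chain rule, the laws of the full histories have divergence at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

Consequently, the model $\theta$ deployed at any fixed step satisfies
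$$\mathbb E_{\sigma^+}[1+\theta_j]+\mathbb E_{\sigma^-}[1-\theta_j]\ge1.$$
Averaging over $\sigma$ and summing over coordinates and steps gives average expected regret at least $\Delta dN/2=d\sqrt N/16$. ∎
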